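\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\idr}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Indic}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Sharp asymptotics for the number of distinct values under geometric and negative binomial weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ count the distinct values among $n$ observations from a geometric stick-breaking process. De Blasi, Mena and Pr\"unster found two terms of the expansion of $\E(K_n)$ when minus the logarithm of the success probability is gamma distributed with integer shape. We obtain the complete expansion for every real shape $a>0$. For integer $a$ it is a polynomial in $\log n$, and we identify the remainder: it oscillates, with amplitude of exact order $(\log n)^{1/4}\exp(-2\sqrt{\pi a\log n})$. We also characterize the priors that produce power logarithmic growth. For the negative binomial extension we approximate $\E(K_n)$ with an error bounded uniformly in $n$ and in the prior. This determines exactly when the scale parameter is absent from the leading term, and settles a conjecture of the same authors. Finally, under the gamma priors above, the variance is of order $n(\log n)^{a-1}$ and no central limit theorem holds.
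\end{abstract}

\section{Introduction}\label{sec:intro}

A species sampling model is a random probability measure
\[
  \tilde p=\sum_{j\geq1}w_j\delta_{x_j},
\]
whose atoms $x_j$ are drawn independently from a diffuse law, and independently of the frequencies $(w_j)_{j\ge1}$. The number $K_n$ of distinct values in a sample of size $n$ from $\tilde p$ is the number of observed species or, in a mixture model, the number of occupied components. Its growth with $n$ is one of the main criteria for choosing among nonparametric priors.

For fixed frequencies, \citet{Kar67} related $K_n$ to the number of frequencies above a small threshold; see \citet{GHP07} for a survey. For random frequencies the benchmarks are the rate $\log n$ of the Dirichlet process \citep{KH73} and the power rates of the Pitman--Yor process \citep{Pit06}. Regenerative models based on gamma-like subordinators have mean of order $(\log n)^2$, variance of order $(\log n)^3$ and Gaussian fluctuations \citep{GPY06}.

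The geometric stick-breaking process of \citet{FMW10} has frequencies
\begin{equation}\label{eq:geom}
  w_j=p(1-p)^{j-1},\quad j=1,2,\ldots,
\end{equation}
where $p$ is drawn from a prior on $(0,1)$. When $p$ is fixed, $\E(K_n)$ is asymptotically a linear function of $\log n$ plus a periodic one \citep{AKP06}. Random $p$ was studied by \citet{DMP22}. Their main result, Theorem 2, states that if $-\log p$ is gamma distributed with unit rate and integer shape $a\geq2$, then
\begin{equation}\label{eq:old}
  \E(K_n)=\frac{(\log n)^{a+1}}{(a+1)!}+\gamma\frac{(\log n)^a}{a!}+o\big((\log n)^a\big).
\end{equation}
They treat the uniform prior, $a=1$, to the same accuracy, and give the leading term for noninteger $a$. They also consider the negative binomial weights of \citet{DMMP20}, which depend on a scale $s$ and reduce to \eqref{eq:geom} for $s=2$. For $s=3$ and uniform $p$ they show that the leading term is the same as for $s=2$ while the second is not. They conjecture a similar behavior for larger integers $s$ and other priors, and they leave open the variance, the higher moments and the central limit theorem. The geometric process has been embedded in larger stick-breaking families \citep{GM23,GLMP26}, but we know of no later sharpening of \eqref{eq:old} and of no answer to these questions.

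Our main result, Theorem \ref{th:gamma}, replaces \eqref{eq:old} by an expansion to all orders, valid for every real $a>0$. For integer $a$ it reads
\begin{multline*}
  \E(K_n)=P_a(\log n)+\frac1{\Gamma(a)}\Big(\frac{2\log n}{\pi a^3}\Big)^{1/4}\edr^{-2\sqrt{\pi a\log n}}\\
  \times\Big\{\sin\Big(2\sqrt{\pi a\log n}-\frac\pi8\Big)+O\big((\log n)^{-1/2}\big)\Big\},
\end{multline*}
with $P_a$ an explicit polynomial of degree $a+1$. The last term is what is left of the periodic fluctuation after averaging over $p$. Theorem \ref{th:osc} establishes it for a class of analytic priors that also contains all beta laws. The same damped oscillation, with $a=1$ and $n$ in place of $\log n$, was found by \citet{FV08} for finite differences of zeta values. Like theirs, our analysis passes through a complex saddle point, although the integral is a different one. For arbitrary priors, Proposition \ref{prop:iff} gives a necessary and sufficient condition for power logarithmic growth.

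We then allow any real scale $s>0$ and any prior. Theorem \ref{th:unif} reduces the moments of $K_n$ to integrals of one explicit function against the prior. From it we deduce that the leading term of $\E(K_n)$ is free of $s$ if and only if the mean in the geometric case is regularly varying with index $0$ or $1$ (Theorem \ref{th:dich}). In the power logarithmic regime we compute the term through which $s$ enters (Proposition \ref{prop:second}). Thus the conjecture holds throughout that regime, and it fails for priors giving growth $n^\beta$ with $0<\beta<1$. Theorem \ref{th:mom} answers the questions on higher moments and asymptotic normality.
\medskip

{\it Layout of the paper.}\quad Section \ref{sec:2} expresses $\E(K_n)$ through a maximum of exponential variables. Section \ref{sec:3} is devoted to the geometric process, Section \ref{sec:4} to the negative binomial weights, and Section \ref{sec:5} to higher moments. The longer technical arguments are in the Appendix.
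\medskip

{\it Notation.}\quad Throughout,
\[
  L=\log n,\qquad q=1-p,\qquad X=-\log p,\qquad \lambda=-\log q .
\]
With $\chi(t)=-\log(1-\edr^{-t})$ we have $X=\chi(\lambda)$ and $\lambda=\chi(X)$. Since $p\le\lambda\le p/q$,
\begin{equation}\label{eq:plambda}
  0\le 1/p-1/\lambda\le1 .
\end{equation}
We write $\gamma$ for Euler's constant, $x_+=\max(x,0)$, $\|\xi\|_k=(\E|\xi|^k)^{1/k}$, and $\mathrm{ga}(a,c)$ for the gamma law with shape $a$ and rate $c$. The constant $C$ may change from line to line. Results of \citet{DMP22} are numbered as in the arXiv version.

\section{Occupancy problem and extreme values}\label{sec:2}

It is convenient to put Karlin's counting function on a logarithmic scale:
\[
  N(y)=\E\,\#\{j:\ w_j\geq\edr^{-y}\}.
\]
Let $Y_n$ be the maximum of $n$ independent standard exponential variables, independent of the frequencies, and put $Z_n=Y_n-L$. Since $\P(Y_n\geq-\log w)=1-(1-w)^n$ is the probability that an atom of mass $w$ is observed,
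\begin{equation}\label{eq:identity}
  \E(K_n)=\E N(Y_n).
\end{equation}
Let $Z$ have the Gumbel law $\P(Z\le z)=\exp(-\edr^{-z})$. Its moments are $\mu_k=(-1)^k\Gamma^{(k)}(1)$, so that $\mu_0=1$, $\mu_1=\gamma$ and $\mu_2=\gamma^2+\pi^2/6$. We shall use the elementary inequality
\begin{equation}\label{eq:elem}
  0\le\edr^{-u}-(1-u/n)_+^n\le u^2\edr^{-u}/n,\quad u\ge0 .
\end{equation}
For $u\le n$ its upper bound follows from $\edr^u(1-u/n)^n\ge(1-u^2/n^2)^n\ge1-u^2/n$, and for $u>n$ it is trivial. The next lemma records standard facts about $Y_n$.

\begin{lemma}\label{lem:max}
We have $\P(|Z_n|>z)\le2\edr^{-z}$ for $z\ge0$, and $\E(Z_n^k)=\mu_k+O(1/n)$ for each integer $k\geq1$. For $\beta>0$ and each integer $J\ge0$,
\[
  \E(Y_n^\beta)=\sum_{k=0}^J\binom\beta k\mu_kL^{\beta-k}+O(L^{\beta-J-1}).
\]
If $\beta=J$, the remainder is $O(L^\beta/n)$.
\end{lemma}

\begin{proof}
The formula $\P(Z_n\le z)=(1-\edr^{-z}/n)_+^n$ gives $\P(Z_n>z)\le\edr^{-z}$ and $\P(Z_n\le-z)\le\exp(-\edr^z)\le\edr^{-z}$. By \eqref{eq:elem},
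\[
  |\E(Z_n^k)-\mu_k|\le\frac1n\int_{-\infty}^\infty k|z|^{k-1}\exp(-2z-\edr^{-z})\,\ddr z .
\]
Now apply Taylor's formula to $L^\beta(1+Z_n/L)^\beta$ on $\{|Z_n|\le L/2\}$. By the tail bound, the complement contributes $O(n^{-1/4})$ to each expectation involved. If $\beta=J$, use the binomial theorem instead.
\end{proof}

If $H\ge0$ is nondecreasing on the real line and regularly varying at infinity, then $H(L+z)/H(L)\to1$ locally uniformly in $z$. Moreover, by monotonicity and Potter's bounds \citep[Theorem 1.5.6]{BGT87}, for large $L$,
\begin{equation}\label{eq:potter}
  H(L+z)\le C\edr^{|z|/4}H(L)\quad\text{for all real }z .
\end{equation}
Together with the tail bound of Lemma \ref{lem:max}, this will provide uniform integrability.

\section{Geometric stick-breaking process}\label{sec:3}

For the frequencies \eqref{eq:geom} we have $-\log w_j=X+(j-1)\lambda$, and therefore
\begin{equation}\label{eq:N}
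  N(y)=\E\Big(\Big\lfloor\frac{y-X}\lambda\Big\rfloor+1;\ X\le y\Big).
\end{equation}
Following \citet{DMP22}, we first discard the integer part. Put
\[
  A(y)=\E(1/\lambda;\ X\le y),\qquad M(y)=\E\frac{(y-X)_+}{\lambda}=\int_0^yA(t)\,\ddr t .
\]
Both functions are finite by \eqref{eq:plambda}, and $M\le N\le M+1$. Hence, for every prior and every $n$,
\begin{equation}\label{eq:crude}
  0\le\E(K_n)-\E M(Y_n)\le1,\qquad
  \E M(Y_n)=\sum_{k=1}^n\frac1k\,\E\Big(\frac{1-q^k}\lambda\Big).
\end{equation}
The last identity follows from $\E\{(Y_n-X)_+\mid p\}=\int_q^1(1-v^n)(1-v)^{-1}\ddr v$. This is already enough to describe all priors with power logarithmic growth.

\begin{proposition}\label{prop:iff}
Let the prior be arbitrary, let $a\ge0$, and let $\ell$ be slowly varying at infinity. Then
\[
  \E(K_n)\sim\frac{L^{a+1}\ell(L)}{a+1}
  \quad\text{if and only if}\quad A(y)\sim y^a\ell(y),\quad y\to\infty .
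\]
In that case $\E(K_n)=M(L)+(\gamma+o(1))A(L)+O(1)$.
\end{proposition}

\begin{proof}
Let $H\geq0$ be nondecreasing with $H(y)\sim y^{a+1}\ell(y)/(a+1)$. If $A(y)\sim y^a\ell(y)$, then $M\sim H$ by Karamata's theorem. By \eqref{eq:potter} and Lemma \ref{lem:max},
\[
  \frac{\E M(Y_n)-M(L)}{A(L)}=\E\int_0^{Z_n}\frac{A(L+z)}{A(L)}\,\ddr z=\E(Z_n)+o(1)\to\gamma .
\]
With \eqref{eq:crude}, this proves sufficiency and the last assertion.

Conversely, let $\E(K_n)\sim H(L)$, so that $\E M(Y_n)\sim H(L)$. For $c>0$ we have $M(L-c)\P(Z_n\geq-c)\le\E M(Y_n)$. As $M$ is monotone and $\log(n+1)-\log n\to0$, letting $n\to\infty$ and then $c\to\infty$ gives $\limsup M/H\le1$. In particular $M\le2H$ eventually, so \eqref{eq:potter} yields
\[
  \E M(Y_n)\le M(L+c)+CH(L)\,\E(\edr^{Z_n/4};\ Z_n>c).
\]
The last expectation tends to zero as $c\to\infty$, uniformly in $n$. Thus $\liminf M/H\ge1$. The monotone density theorem \citep[Theorem 1.7.2]{BGT87} turns $M\sim H$ into $A(y)\sim y^a\ell(y)$.
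\end{proof}

\begin{remark}
The direct part is a form of the de Haan argument in Theorem 1 of \citet{DMP22}. Every rate $L^{a+1}\ell(L)$ with $a>0$ is attained. Indeed, take a continuous increasing $B(y)\sim(a+1)y^a\ell(y)$, set $\P(X\in\ddr t)=\chi(t)\,\ddr B(t)$ for $t$ beyond a large $t_0$, and place the remaining mass at $t_0$. Then $A-B$ is eventually constant.
\end{remark}

To go below a bounded error, the integer part in \eqref{eq:N} has to be analyzed. We do so under the following condition.
\begin{itemize}
\item[(H)] The prior has density $q^{b-1}h(q)$, where $b>0$, $h$ is holomorphic in the open unit disc, $h(0)>0$, and $|h(z)|\le C|1-z|^{\eta-1}$ in the disc for some $\eta\in(0,1)$.
\end{itemize}
Every beta law satisfies (H). Define
\begin{align*}
  \Omega_b(y)&=\Big(\frac{2y}{\pi b^3}\Big)^{1/4}\edr^{-2\sqrt{\pi by}}\sin\Big(2\sqrt{\pi by}-\frac\pi8\Big),\\
  \epsilon_b(y)&=y^{-1/4}\edr^{-2\sqrt{\pi by}}.
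\end{align*}

\begin{theorem}\label{th:osc}
Under {\rm(H)}, as $y\to\infty$ and $n\to\infty$,
\begin{align}
  N(y)&=M(y)+\tfrac12+h(0)\Omega_b(y)+O(\epsilon_b(y)),\label{eq:oscN}\\
  \E(K_n)&=\E M(Y_n)+\tfrac12+h(0)\Omega_b(L)+O(\epsilon_b(L)).\label{eq:oscK}
\end{align}
\end{theorem}

\begin{proof}
Equation \eqref{eq:oscN} is proved in the Appendix, by expanding the integer part in a Fourier series and rotating the path of integration. To deduce \eqref{eq:oscK}, let $R=N-M-\frac12$, so that $|R|\le\frac12$. We have $\Omega_b'(y)=O(\epsilon_b(y))$. For large $L$ and $|z|\le L/2$, the bound $|\sqrt{L+z}-\sqrt L|\le|z|/\sqrt L$ gives $\epsilon_b(L+z)\le2\edr^{|z|/4}\epsilon_b(L)$. Hence, by \eqref{eq:oscN},
\[
  |R(L+z)-h(0)\Omega_b(L)|\le C(1+|z|)\edr^{|z|/4}\epsilon_b(L),\quad|z|\le L/2 .
\]
Put $z=Z_n$ and take expectations, using Lemma \ref{lem:max}. The event $|Z_n|>L/2$ contributes $O(n^{-1/2})=o(\epsilon_b(L))$. The claim follows from \eqref{eq:identity}.
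\end{proof}

We now turn to the priors in \eqref{eq:old}. Let $f(t)=\edr^{-t}/\chi(t)$. By \eqref{eq:plambda}, $0\le1-f(t)\le\edr^{-t}$, so the positive constants
\[
  \kappa_a=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}(1-f(t))\,\ddr t,\quad a>0,
\]
are finite. Lemma 1 of \citet{DMP22} gives $\kappa_1=\gamma$. As usual, $1/\Gamma$ is zero at the poles of $\Gamma$.

\begin{theorem}\label{th:gamma}
Let $p=\edr^{-X}$ with $X\sim\mathrm{ga}(a,1)$, where $a>0$ is real. Then
\begin{equation}\label{eq:main}
  \E(K_n)=\frac{\E(Y_n^{a+1})}{\Gamma(a+2)}-\kappa_a(L+\gamma)+a\kappa_{a+1}+\frac12
  +\frac{\Omega_a(L)}{\Gamma(a)}+O(\epsilon_a(L)).
\end{equation}
Consequently, for every integer $J\ge0$,
\begin{equation}\label{eq:full}
  \E(K_n)=\sum_{k=0}^J\frac{\mu_k\,L^{a+1-k}}{k!\,\Gamma(a+2-k)}-\kappa_a(L+\gamma)+a\kappa_{a+1}+\frac12+r_n,
\end{equation}
with $r_n=O(L^{a-J})$. If $a$ is an integer and $J=a+1$, then
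\[
  r_n=\frac{\Omega_a(L)}{\Gamma(a)}+O(\epsilon_a(L)).
\]
\end{theorem}

\begin{proof}
The density of $p$ is $(-\log p)^{a-1}/\Gamma(a)=q^{a-1}h(q)$, where
\[
  h(z)=\frac{u(z)^{a-1}}{\Gamma(a)},\qquad u(z)=\frac{-\log(1-z)}z=\int_0^1\frac{\ddr t}{1-tz}.
\]
In the unit disc $\Re u\ge\frac12$ and $|u(z)|\le C(1+|\log|1-z||)$. So (H) holds with $b=a$, $\eta=\frac12$ and $h(0)=1/\Gamma(a)$.

Next, $\ddr A(t)=t^{a-1}f(t)\ddr t/\Gamma(a)$. Writing $f=1-(1-f)$ in $M(y)=\int_0^y(y-t)\,\ddr A(t)$, we obtain
\[
  M(y)=\frac{y^{a+1}}{\Gamma(a+2)}-\kappa_ay+a\kappa_{a+1}
  -\int_y^\infty(t-y)\frac{t^{a-1}}{\Gamma(a)}(1-f(t))\,\ddr t .
\]
The last integral is at most $C\edr^{-y/2}$ for all $y\ge0$. By Lemma \ref{lem:max}, $\E(\edr^{-Y_n/2})=O(n^{-1/2})$ and $\E(Y_n)=L+\gamma+O(1/n)$. Thus \eqref{eq:oscK} gives \eqref{eq:main}. The other assertions follow from Lemma \ref{lem:max} with $\beta=a+1$.
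\end{proof}

For integer $a\ge2$, the terms $k=0,1$ of \eqref{eq:full} give \eqref{eq:old}. For noninteger $a$, the second order term was left undetermined in Remark 2 of \citet{DMP22}. It equals $\gamma L^a/\Gamma(a+1)$ if $a>1$, and $-\kappa_aL$ if $a<1$.

\begin{example}
For the uniform prior the known estimate is $\E(K_n)=\frac12L^2+o(L)$. Theorem \ref{th:gamma} with $a=1$ gives
\[
  \E(K_n)=\frac{L^2}2+\frac{\pi^2}{12}-\frac{\gamma^2}2+\kappa_2+\frac12+\Omega_1(L)+O(\epsilon_1(L)).
\]
More generally, let $p$ have the beta law with parameters $(1,\theta)$, which is the law of the sticks of a Dirichlet process with total mass $\theta$. Then $\lambda$ is exponential with rate $\theta$, and the expansion of the exponential integral at zero gives
\[
  A(y)=\theta\int_{\chi(y)}^\infty\frac{\edr^{-\theta x}}x\,\ddr x=\theta(y-\gamma-\log\theta)+O(\edr^{-y}).
\]
Integrating and applying Theorem \ref{th:osc}, we find a constant $c_\theta$ such that
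\[
  \E(K_n)=\tfrac12\theta L^2-(\theta\log\theta)L+c_\theta+\theta\,\Omega_\theta(L)+O(\epsilon_\theta(L)).
\]
\end{example}

\section{Negative binomial extension}\label{sec:4}

For real $s>0$ consider the decreasing frequencies
\begin{equation}\label{eq:nb}
  w_j=\sum_{r\ge j}\frac1r\,\frac{\Gamma(r+s-1)}{\Gamma(s)\,(r-1)!}\,p^sq^{r-1},\quad j=1,2,\ldots
\end{equation}
They sum to one, and $s=2$ gives \eqref{eq:geom}. We write $K_n^{(s)}$ when the scale has to be displayed. For $s=3$, \citet{DMP22} invert $j\mapsto w_j$ with the Lambert function. We compare $w_j$ instead with a profile that does not depend on $p$. Define
\[
  W_s(v)=\frac1{\Gamma(s)}\int_v^\infty x^{s-2}\edr^{-x}\ddr x,\qquad
  G_s(u)=\int_0^\infty\big(1-\edr^{-uW_s(v)}\big)\ddr v .
\]
By Fubini's theorem $W_s$ is a probability density on $(0,\infty)$. In the geometric case $W_2(v)=\edr^{-v}$ and $G_2(u)=\int_0^u(1-\edr^{-x})x^{-1}\ddr x$.

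The next two lemmas are proved in the Appendix. For $s>1$ the first compares a negative binomial tail with gamma tails; see \citet{Har16} for other comparisons between these laws.

\begin{lemma}\label{lem:sandwich}
For all $s>0$, $p\in(0,1)$ and $j\ge1$, the number $qw_j/p$ lies between $W_s(\lambda j)$ and $W_s(\lambda(j+s/2-1))$.
\end{lemma}

\begin{lemma}\label{lem:G}
The function $G_s$ is increasing and concave, and $G_s(u)/u$ decreases from $1$ to $0$. As $z\to\infty$,
\begin{equation}\label{eq:G}
  G_s(\edr^z)=z+(s-2)\log z+\gamma-\log\Gamma(s)+O(z^{-1}\log z).
\end{equation}
The map $z\mapsto G_s(\edr^z)$ is Lipschitz on the real line. For each $u>0$, $G_s(u)$ is strictly increasing in $s$.
\end{lemma}

\begin{theorem}\label{th:unif}
For every $s>0$ and every integer $k\ge1$ there is a constant $C_{s,k}$ such that, for all priors and all $n\ge1$,
\[
  \Big|\,\|K_n^{(s)}\|_k-\|G_s(np)/\lambda\|_k\Big|\le C_{s,k}.
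\]
\end{theorem}

\begin{proof}
Fix $p$ and let $m=\E(K_n\mid p)$. By \eqref{eq:elem},
\[
  0\le m-\sum_j(1-\edr^{-nw_j})\le\sum_jnw_j^2\edr^{-nw_j}\le1 .
\]
Let $F(x)=1-\exp\{-(np/q)W_s(\lambda x)\}$ for $x>0$, and $F(x)=1$ for $x\le0$. As $F$ is nonincreasing with values in $[0,1]$, for every real $c$ the sum $\sum_{j\ge1}F(j+c)$ differs by at most $1+|c|$ from
\[
  \int_0^\infty F(x)\ddr x=G_s(np/q)/\lambda .
\]
By Lemma \ref{lem:sandwich}, $\sum_j(1-\edr^{-nw_j})$ lies between the sums with $c=0$ and $c=s/2-1$. Since $\log(np/q)-\log(np)=\lambda$, the Lipschitz property in Lemma \ref{lem:G} now gives
\begin{equation}\label{eq:cond}
  |m-G_s(np)/\lambda|\le C_{s,1}.
\end{equation}

Multinomial counts are negatively associated \citep{JP83}. In particular, given $p$, the probability that finitely many distinct atoms are all observed is at most the product of their separate probabilities of being observed. So the $i$th conditional factorial moment of $K_n$ is at most $m^i$. Expanding powers in falling factorials, and using Jensen's inequality for the lower bound, we get
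\[
  m^k\le\E(K_n^k\mid p)\le(m+C_k)^k,
\]
with $C_k$ depending only on $k$. Integrate over $p$ and apply Minkowski's inequality and \eqref{eq:cond}.
\end{proof}

We can now decide for which priors the scale is absent from the leading term.

\begin{theorem}\label{th:dich}
Let the prior be arbitrary, and let $s>0$, $s\ne2$. Then $\E(K_n^{(s)})\sim\E(K_n^{(2)})$ if and only if $\E(K_n^{(2)})$ is regularly varying in $n$ with index $0$ or $1$.
\end{theorem}

\begin{proof}
The function $\Psi_s(x)=\E\{G_s(xp)/\lambda\}$ is concave, is at most $x$, and increases to infinity. Hence $\Psi_s(cx)\le c\Psi_s(x)$ for $c\ge1$, and Theorem \ref{th:unif} gives $\Psi_s(x)\sim\E(K^{(s)}_{\lfloor x\rfloor})$. We may therefore argue with $\Psi_s$ and $\Psi_2$. Put $\varphi(y)=\Psi_2(\edr^y)$.

Let $F\ge0$ be continuous on $(0,\infty)$, with $\inf_{u\ge1}F(u)>0$ and $F=o(G_2)$ both at zero and at infinity. We claim that, as $y\to\infty$,
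\begin{equation}\label{eq:test}
  \E\{F(\edr^yp)/\lambda\}=o(\varphi(y))\quad\Longleftrightarrow\quad A(y)=o(\varphi(y)).
\end{equation}
The expectation is at least a positive multiple of $A(y)$, which gives one implication. For the other, given $\varepsilon>0$ there are $C,c>0$ such that $F(u)\le\varepsilon G_2(u)+C\Indic(u\ge\edr^{-c})$. The expectation is then at most $\varepsilon\varphi(y)+CA(y+c)$, and $\varphi(y+c)\le\edr^c\varphi(y)$.

By Lemma \ref{lem:G}, \eqref{eq:test} applies to $F=|G_s-G_2|$, and $G_s-G_2$ has constant sign. It also applies to the increasing function $F_0(u)=1-(1+u)\edr^{-u}$. Differentiation under the expectation, justified by $p/\lambda\le1$, gives
\[
  \varphi'(y)-\varphi''(y)=\E\{F_0(\edr^yp)/\lambda\}.
\]
Consequently $\Psi_s\sim\Psi_2$ if and only if $d=(\varphi'-\varphi'')/\varphi$ tends to zero. The function $\rho=\varphi'/\varphi$ takes values in $(0,1]$, by concavity of $\Psi_2$, and satisfies
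\[
  \rho'=\rho(1-\rho)-d .
\]

Suppose that $d\to0$. For each $\varepsilon\in(0,\frac12)$ and all large $y$, we have $\rho'(y)\ge\varepsilon/4$ whenever $\rho(y)\in[\varepsilon,1-\varepsilon]$. So $\rho$ eventually stays below $\varepsilon$, or eventually stays in $[1-\varepsilon,1]$. Thus $\rho$ converges to $0$ or to $1$, and $\Psi_2$ is regularly varying with that index.

Conversely, let $\Psi_2$ be regularly varying with index $0$ or $1$. By the monotone density theorem $\rho$ converges to the index, and the differential equation gives $\int_y^{y+1}d(t)\ddr t\to0$. Since $\varphi'-\varphi''$ is nonnegative and nondecreasing, and $\varphi(y+1)\le\edr\varphi(y)$, we get $0\le d(y)\le\edr\int_y^{y+1}d(t)\ddr t\to0$.
\end{proof}

For the priors of Proposition \ref{prop:iff} the effect of $s$ can be computed.

\begin{proposition}\label{prop:second}
Let $s>0$. If $A$ is regularly varying with index $a\ge0$, then
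\begin{equation}\label{eq:second}
  \E(K_n^{(s)})=M(L)+(s-2+o(1))A(L)\log L .
\end{equation}
If $X\sim\mathrm{ga}(a,1)$ with $a>0$, and $H_a=\int_0^1(1-u^a)(1-u)^{-1}\ddr u$, then
\begin{multline}\label{eq:third}
  \E(K_n^{(s)})=\frac{L^{a+1}}{\Gamma(a+2)}
  +\frac{L^a}{\Gamma(a+1)}\big\{(s-2)(\log L-H_a)+\gamma-\log\Gamma(s)\big\}\\
  -\kappa_aL+O\big(L^{a-1}(\log L)^2+\log L\big).
\end{multline}
\end{proposition}

\begin{proof}
Let $D(z)=G_s(\edr^z)-G_2(\edr^z)$. By Theorem \ref{th:unif},
\begin{equation}\label{eq:diff}
  \E(K_n^{(s)})-\E(K_n^{(2)})=\int_0^\infty D(L-t)\,\ddr A(t)+O(1).
\end{equation}
Lemma \ref{lem:G} gives $|D(z)|\le\edr^z$ and $|D(z)|\le C\log(2+z_+)$ for all $z$, as well as
\begin{equation}\label{eq:D}
  |D(z)-(s-2)\log z+\log\Gamma(s)|\le C\,\frac{1+|\log z|}{1+z},\quad z>0 .
\end{equation}

Let $A$ be regularly varying and fix $\varepsilon\in(0,1)$. In absolute value, the range $t>L$ contributes to \eqref{eq:diff} at most $\int_0^\infty\edr^{-z}A(L+z)\ddr z$, which is $O(A(L))$ by \eqref{eq:potter}. The range $(1-\varepsilon)L<t\le L$ contributes at most $C\{1-(1-\varepsilon)^a+o(1)\}A(L)\log L$. On the remaining range, whose mass is $\{(1-\varepsilon)^a+o(1)\}A(L)$, we have $D(L-t)=(s-2)\log L+O(1)$. Letting $\varepsilon\to0$ and using Proposition \ref{prop:iff} proves \eqref{eq:second}.

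In the gamma case $\ddr A(t)=t^{a-1}f(t)\ddr t/\Gamma(a)$. Replacing $f$ by $1$ in \eqref{eq:diff} costs $O(\log L)$, since $0\le 1-f(t)\le\edr^{-t}$. The range $t>L$ then contributes $O(L^{a-1})$. On $(0,L)$ the error in \eqref{eq:D} contributes $O(L^{a-1}(\log L)^2)$, as one sees by splitting at $L/2$. Finally,
\[
  \int_0^L\log(L-t)\frac{t^{a-1}}{\Gamma(a)}\ddr t=\frac{L^a}{\Gamma(a+1)}(\log L-H_a).
\]
Adding \eqref{eq:full} with $J=1$ gives \eqref{eq:third}.
\end{proof}

For $s=3$ and $a=1$, the explicit terms of \eqref{eq:third} are $\frac12L^2+L\log L-(1+\log2)L$, in agreement with Proposition 2 of \citet{DMP22}.

\section{Higher order moments}\label{sec:5}

The higher moments of $K_n$ can be far larger than the powers of its mean. The reason is that $K_n$ is comparable with $n$ when $p$ is of order $1/n$.

\begin{theorem}\label{th:mom}
Consider the frequencies \eqref{eq:nb} with $s>0$.
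\begin{itemize}
\item[\rm(i)] Let $Q(x)=\P(p\le x)$ be regularly varying at zero with index $\alpha>0$. For every integer $k>\alpha$,
\[
  \E(K_n^k)\sim\alpha\,n^kQ(1/n)\int_0^\infty G_s(u)^ku^{\alpha-k-1}\ddr u .
\]
If $\alpha<2$, then $\Var(K_n)\sim\E(K_n^2)$.
\item[\rm(ii)] If $s=2$ and $X\sim\mathrm{ga}(a,1)$ with $a>0$, then
\[
  \Var(K_n)\sim\Big(4\log2+\frac{\pi^2}6\Big)\frac{n(\log n)^{a-1}}{\Gamma(a)} .
\]
\item[\rm(iii)] For every prior, $K_n/\log n\to1/\lambda$ in probability. If the prior is not a point mass, there are no constants $a_n>0$ and $b_n$ for which $(K_n-b_n)/a_n$ has a nondegenerate normal limit.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $g(u)=G_s(u)/u$. By Theorem \ref{th:unif}, \eqref{eq:plambda} and $G_s(np)\le G_s(n)=O(L)$,
\begin{equation}\label{eq:norm}
  \|K_n\|_k=n\|g(np)\|_k+O(L).
\end{equation}
Let $\sigma$ be the probability measure on $(0,\infty)$ with $\sigma(u,\infty)=g(u)^k$. By \eqref{eq:G} it has finite moments of all positive orders less than $k$. Fubini's theorem gives $\E\{g(np)^k\}=\int Q(u/n)\,\sigma(\ddr u)$. Fix $\alpha'\in(\alpha,k)$. Potter's bounds, monotonicity and $Q\le1$ show that $Q(u/n)/Q(1/n)\le C\max(1,u^{\alpha'})$ for all $u>0$ and large $n$. By dominated convergence,
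\[
  \frac{\E\{g(np)^k\}}{Q(1/n)}\to\int u^\alpha\sigma(\ddr u)=\alpha\int_0^\infty g(u)^ku^{\alpha-1}\ddr u .
\]
As $nQ(1/n)^{1/k}$ is regularly varying with positive index, the term $O(L)$ in \eqref{eq:norm} is negligible. This proves the first claim.

If $\alpha<2$, choose $\theta$ with $(1-\alpha)_+<\theta<1-\alpha/2$. Then $G_s(u)\le Cu^\theta$ and $\E(p^{\theta-1})<\infty$, so $\E(K_n)=O(n^\theta)$ by Theorem \ref{th:unif}. Since $\E(K_n^2)$ is regularly varying with index $2-\alpha>2\theta$, the second claim follows.

(ii) Here $\alpha=1$ and $Q(1/n)\sim L^{a-1}/(n\Gamma(a))$. Comparing power series shows that $G_2(u)/u=-\int_0^1\edr^{-ux}\log x\,\ddr x$. Hence
\begin{align*}
  \int_0^\infty\frac{G_2(u)^2}{u^2}\ddr u
  &=\int_0^1\!\!\int_0^1\frac{\log x\log y}{x+y}\ddr y\,\ddr x\\
  &=2\int_0^1\!\!\int_0^1\frac{\log x\,(\log x+\log v)}{1+v}\ddr v\,\ddr x
  =4\log2+\frac{\pi^2}6 .
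\end{align*}

(iii) By \eqref{eq:cond} and \eqref{eq:G}, $\E(K_n\mid p)/L\to1/\lambda$ for every $p$. The factorial moment bound in the proof of Theorem \ref{th:unif} gives $\Var(K_n\mid p)\le\E(K_n\mid p)$. Chebyshev's inequality and dominated convergence yield the limit in probability. If $p$ is not degenerate, the convergence of types theorem shows that every nondegenerate limit law of $(K_n-b_n)/a_n$ is that of an affine function of $1/\lambda$. Such a law is carried by a half-line, so it is not normal.
\end{proof}

\begin{remark}
The convergence in (iii) is the law of large numbers of \citet{Kar67}, applied given $p$. It shows that the rate $(\log n)^{a+1}$ of Theorem \ref{th:gamma} describes the mean, while $K_n$ itself is of order $\log n$. For a beta prior with first parameter $\alpha<1$, part (i) with $k=1$ gives $\E(K_n^{(s)})\sim c_sn^{1-\alpha}$, and $c_s$ is strictly increasing in $s$ by Lemma \ref{lem:G}. These are explicit priors for which the scale does enter the leading term.
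\end{remark}

\appendix
\section*{Appendix}

\subsection*{Proof of Equation \eqref{eq:oscN}}

{\it Preliminary bounds.} Under (H), $\lambda$ has density $g(z)=\edr^{-bz}h(\edr^{-z})$, $z>0$. Both $g$ and $\chi$ are holomorphic for $\Re z>0$. On the sector
\[
  S=\{r\edr^{-\idr\theta}:\ r>0,\ 0\le\theta\le\pi/4\}
\]
we have $\Re z\ge|z|/\sqrt2$, $|1-\edr^{-z}|\ge1-\edr^{-\Re z}$ and $|\edr^z-1|\ge\Re z$. Therefore, on $S$,
\begin{equation}\label{eq:sector}
  |g(z)|\le C(1+|z|^{\eta-1})\edr^{-b\Re z},\qquad
  |z\chi'(z)|=\frac{|z|}{|\edr^z-1|}\le\sqrt2,
\end{equation}
and
\begin{equation}\label{eq:far}
  |\chi(z)|+|h(\edr^{-z})-h(0)|\le C\edr^{-\Re z}\quad\text{if }|z|\ge1 .
\end{equation}
Let $y$ be large, and put
\[
  \delta=\exp(-y^{2/3}),\qquad y'=y-y^{2/3}-3,\qquad\tau=\sqrt{\pi by}.
\]
Note that $\delta^\eta=o(\epsilon_b(y))$, and that $\chi(r)\le y^{2/3}+1$ for $r\ge\delta$. Integrating the second bound in \eqref{eq:sector} along an arc gives $|\chi(r\edr^{-\idr\theta})-\chi(r)|\le\sqrt2\,\theta\le2\sin\theta$. Hence, for $z=r\edr^{-\idr\theta}\in S$ with $r\ge\delta$,
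\begin{equation}\label{eq:phase}
  \Im\frac{y-\chi(z)}z\ge\frac{(y-\chi(r)-2)\sin\theta}r\ge\frac{y'\sin\theta}r .
\end{equation}

{\it Fourier expansion.} By \eqref{eq:N}, $R(y)=N(y)-M(y)-\frac12$ is the mean of a variable with values in $[-\frac12,\frac12]$. The event $\lambda<\delta$ has probability $O(\delta^\eta)$. On its complement $X<y$, and the variable equals $\frac12-(U-\lfloor U\rfloor)$, where $U=(y-\chi(\lambda))/\lambda$. Being a nonconstant analytic function of $\lambda$, $U$ is almost surely not an integer. For noninteger $u$,
\[
  \tfrac12-(u-\lfloor u\rfloor)=\sum_{k\ge1}\frac{\sin(2\pi ku)}{\pi k},
\]
and the partial sums are uniformly bounded. Thus
\[
  R(y)=\sum_{k\ge1}\frac{\Im I_k}{\pi k}+O(\delta^\eta),\qquad
  I_k=\int_\delta^\infty\exp\Big(2\pi\idr k\,\frac{y-\chi(z)}z\Big)g(z)\,\ddr z .
\]

{\it Rotation of the path.} Let $\omega=\edr^{-\idr\pi/4}$. Replace the path in $I_k$ by the arc $|z|=\delta$ from $\delta$ to $\omega\delta$, followed by the ray $z=\omega r$, $r\ge\delta$. This is allowed because, by \eqref{eq:sector} and \eqref{eq:phase}, the integrals over large arcs tend to zero. The small arc contributes at most
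\[
  C\delta^\eta\int_0^{\pi/4}\exp(-2\pi ky'\delta^{-1}\sin\theta)\,\ddr\theta\le C\delta^\eta/k .
\]
Writing $J_k$ for the integral over the ray, we obtain
\begin{equation}\label{eq:RJ}
  R(y)=\sum_{k\ge1}\frac{\Im J_k}{\pi k}+O(\delta^\eta).
\end{equation}
On the ray, the modulus of the integrand is at most
\begin{equation}\label{eq:ray}
  C(1+r^{\eta-1})\exp\Big\{-\frac1{\sqrt2}\Big(br+\frac{2\pi ky'}r\Big)\Big\}.
\end{equation}

{\it The terms $k\ge2$.} The quantity $(br+2\pi ky'/r)/\sqrt2$ is at least $2\sqrt{\pi bky'}$, and also at least $br/\sqrt2$. Use the first bound for nine tenths of the exponent in \eqref{eq:ray} and the second for the rest. This gives $|J_k|\le C\exp(-\frac95\sqrt{\pi bky'})$. Since $\frac95\sqrt2>\frac52$ and $y'/y\to1$,
\begin{equation}\label{eq:high}
  \sum_{k\ge2}|J_k|=O(\edr^{-5\tau/2})=o(\epsilon_b(y)).
\end{equation}

{\it The term $k=1$.} Let $r_0=\sqrt{2\pi y/b}$. For $z=\omega r$ we compare the integrand of $J_1$ with
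\[
  h(0)\exp(2\pi\idr y/z-bz)=h(0)\exp\{-\omega(br+2\pi y/r)\},
\]
whose modulus is also bounded by \eqref{eq:ray} with $k=1$, for all $r>0$. If $r\le r_0/4$, then $2\pi y'/(\sqrt2\,r)\ge4\tau y'/y\ge3\tau$. So this range contributes $O(\edr^{-3\tau})$ to either integral. If $r\ge r_0/4$, then by \eqref{eq:far} the two integrands differ by at most
\[
  C\edr^{-r_0/6}\exp\{-(br+2\pi y/r)/\sqrt2\}.
\]
For $\Re w>0$, the substitution $r=r_0\edr^v$ gives
\[
  \int_0^\infty\edr^{-w(br+2\pi y/r)}\ddr r=2r_0\,\mathcal K_1(2br_0w),
\]
where $\mathcal K_1(\zeta)=\int_0^\infty\edr^{-\zeta\cosh v}\cosh v\,\ddr v$ is the modified Bessel function. As $\zeta\to\infty$ with $|\arg\zeta|\le\pi/4$,
\[
  \mathcal K_1(\zeta)=\sqrt{\pi/(2\zeta)}\,\edr^{-\zeta}\{1+O(1/|\zeta|)\};
\]
see \citet[10.32.9 and 10.40.2]{NIST10}. Note that $2br_0=2\sqrt2\,\tau$. The choice $w=1/\sqrt2$ shows that the error from $r\geq r_0/4$ is $O(\edr^{-r_0/6}y^{1/4}\edr^{-2\tau})=o(\epsilon_b(y))$. The choice $w=\omega$ then yields
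\begin{align*}
  J_1&=2h(0)\,\omega r_0\,\mathcal K_1(2(1-\idr)\tau)+o(\epsilon_b(y))\\
  &=h(0)\sqrt{\pi r_0/b}\;\edr^{-2\tau}\edr^{\idr(2\tau-\pi/8)}+O(\epsilon_b(y)).
\end{align*}
Since $\pi^{-1}\sqrt{\pi r_0/b}=\{2y/(\pi b^3)\}^{1/4}$, we have $\Im J_1/\pi=h(0)\Omega_b(y)+O(\epsilon_b(y))$. With \eqref{eq:RJ} and \eqref{eq:high}, this proves \eqref{eq:oscN}.
\hfill\qed

\subsection*{Proof of Lemma \ref{lem:sandwich}}

Let $c_r=\Gamma(r+s-1)/(\Gamma(s)\,r!)$, so that $qw_j/p=(1-q)^{s-1}\sum_{r\ge j}c_rq^r$. Since $(r+1)c_{r+1}=(r+s-1)c_r$, the derivative of this expression in $q$ telescopes to $jc_jq^{j-1}(1-q)^{s-2}$. Integrating from zero and changing variable, we find
\begin{equation}\label{eq:beta}
  \frac{qw_j}p=\frac{\Gamma(j+s-1)}{\Gamma(s)\Gamma(j)}\int_\lambda^\infty\edr^{-jx}(1-\edr^{-x})^{s-2}\ddr x .
\end{equation}
On the other hand, for $c>0$,
\begin{equation}\label{eq:Wc}
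  W_s(c\lambda)=\frac{c^{s-1}}{\Gamma(s)}\int_\lambda^\infty\edr^{-cx}x^{s-2}\ddr x .
\end{equation}
Put $j^*=j+s/2-1$, which is positive.

Let $s>1$. After multiplication by $s-1$, \eqref{eq:beta} is the tail at $\lambda$ of the law with density proportional to $\edr^{-jx}(1-\edr^{-x})^{s-2}$, and \eqref{eq:Wc} is the tail of $\mathrm{ga}(s-1,c)$. The ratio of the two densities has logarithmic derivative
\[
  c-j-(s-2)\Big(\frac1x-\frac1{\edr^x-1}\Big),
\]
and the last factor lies in $(0,\frac12)$. So the derivative has the sign of $2-s$ when $c=j$, and the sign of $s-2$ when $c=j^*$. A monotone likelihood ratio implies the corresponding order of the tails, and the claim follows.

Let $0<s\le1$. From $x\edr^{-x/2}\le1-\edr^{-x}\le x$ we get
\[
  \edr^{-jx}x^{s-2}\le\edr^{-jx}(1-\edr^{-x})^{s-2}\le\edr^{-j^*x}x^{s-2}.
\]
It remains to check that $j^{s-1}\le\Gamma(j+s-1)/\Gamma(j)\le(j^*)^{s-1}$. This is trivial for $s=1$. For $s<1$,
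\[
  \frac{\Gamma(j+s-1)}{\Gamma(j)}=\frac1{\Gamma(1-s)}\int_0^\infty\edr^{-(j+s-1)x}(1-\edr^{-x})^{-s}\ddr x .
\]
The same bounds on $1-\edr^{-x}$ show that the right side is at most $(j^*)^{s-1}$ and at least $(j+s-1)^{s-1}\ge j^{s-1}$.
\hfill\qed

\subsection*{Proof of Lemma \ref{lem:G}}

Monotonicity and concavity are inherited from $u\mapsto1-\edr^{-uw}$. The limits of $G_s(u)/u$ follow from $\int W_s=1$ by dominated convergence.

Let $V(z)$ be the Lebesgue measure of $\{v>0:W_s(v)\ge\edr^{-z}\}$. As $\edr^{-Z}$ is standard exponential, $G_s(\edr^z)=\E V(z+Z)$. Integration by parts gives $W_s(v)=v^{s-2}\edr^{-v}\{1+O(1/v)\}/\Gamma(s)$ as $v\to\infty$. For large $z$, therefore, $V=V(z)$ satisfies $z=V-(s-2)\log V+\log\Gamma(s)+O(1/V)$, whence
\[
  V(z)=z+(s-2)\log z-\log\Gamma(s)+O(z^{-1}\log z).
\]
Insert this in $\E V(z+Z)$ on the event $|Z|\le z/2$, where $\log(z+Z)=\log z+O(|Z|/z)$. The complement contributes an exponentially small amount, because $0\le V(x)\le C(1+x_+)$. This proves \eqref{eq:G}.

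By concavity, $0\le uG_s'(u)\le2\{G_s(u)-G_s(u/2)\}$. The right side is bounded, by \eqref{eq:G} and $G_s(u)\le u$. This is the Lipschitz property.

Finally, let $s<s'$. The derivative of $W_s-W_{s'}$ is
\[
  v^{s-2}\edr^{-v}\big\{v^{s'-s}/\Gamma(s')-1/\Gamma(s)\big\},
\]
which is first negative and then positive. Moreover $W_s-W_{s'}$ vanishes at infinity and has integral zero. So there is $v_0>0$ such that, with $w_0=W_s(v_0)$, we have $W_s>W_{s'}>w_0$ on $(0,v_0)$ and $W_s<W_{s'}<w_0$ on $(v_0,\infty)$. The function $\psi(w)=1-\edr^{-uw}$ is strictly concave, hence
\[
  \psi(W_s(v))-\psi(W_{s'}(v))<\psi'(w_0)\{W_s(v)-W_{s'}(v)\},\quad v\ne v_0 .
\]
Integration over $v$ gives $G_s(u)<G_{s'}(u)$.
\hfill\qed

\begin{thebibliography}{99}

\bibitem[Archibald et~al.(2006)]{AKP06}
Archibald, M., Knopfmacher, A. and Prodinger, H. (2006). The number of distinct values in a geometrically distributed sample. \emph{European J. Combin.}, 27, 1059--1081.

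\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[De~Blasi et~al.(2020)]{DMMP20}
De~Blasi, P., Mart\'inez, A.~F., Mena, R.~H. and Pr\"unster, I. (2020). On the inferential implications of decreasing weight structures in mixture models. \emph{Comput. Statist. Data Anal.}, 147, 106940.

\bibitem[De~Blasi et~al.(2022)]{DMP22}
De~Blasi, P., Mena, R.~H. and Pr\"unster, I. (2022). Asymptotic behavior of the number of distinct values in a sample from the geometric stick-breaking process. \emph{Ann. Inst. Statist. Math.}, 74, 143--165. arXiv:2101.07607.

\bibitem[Flajolet and Vepstas(2008)]{FV08}
Flajolet, P. and Vepstas, L. (2008). On differences of zeta values. \emph{J. Comput. Appl. Math.}, 220, 58--73.

\bibitem[Fuentes-Garc\'ia et~al.(2010)]{FMW10}
Fuentes-Garc\'ia, R., Mena, R.~H. and Walker, S.~G. (2010). A new Bayesian nonparametric mixture model. \emph{Comm. Statist. Simulation Comput.}, 39, 669--682.

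\bibitem[Gil-Leyva et~al.(2026)]{GLMP26}
Gil-Leyva, M.~F., Lijoi, A., Mena, R.~H. and Pr\"unster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

\bibitem[Gil-Leyva and Mena(2023)]{GM23}
Gil-Leyva, M.~F. and Mena, R.~H. (2023). Stick-breaking processes with exchangeable length variables. \emph{J. Amer. Statist. Assoc.}, 118, 537--550.

\bibitem[Gnedin et~al.(2007)]{GHP07}
Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.}, 4, 146--171.

\bibitem[Gnedin et~al.(2006)]{GPY06}
Gnedin, A., Pitman, J. and Yor, M. (2006). Asymptotic laws for regenerative compositions: gamma subordinators and the like. \emph{Probab. Theory Related Fields}, 135, 576--602.

\bibitem[Harremo\"es(2016)]{Har16}
Harremo\"es, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

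\bibitem[Joag-Dev and Proschan(1983)]{JP83}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 286--295.

\bibitem[Karlin(1967)]{Kar67}
Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17, 373--401.

\bibitem[Korwar and Hollander(1973)]{KH73}
Korwar, R.~M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.}, 1, 705--711.

\bibitem[Olver et~al.(2010)]{NIST10}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Pitman(2006)]{Pit06}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\end{thebibliography}

\end{document}
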